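# A short proof of the convergence rate of decentralized Extragradient under affine constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control of a power network with many independent participants leads to convex problems whose data are spread over the nodes of a graph. Yarmoshik, Rogozin, Khamisov, Dvurechensky and Gasnikov solve such problems, with coupled and shared affine constraints, by a decentralized Extragradient method. They state $O(1/N)$ bounds on the duality gap, the function residual, the constraint violation and the consensus error.

Their argument confines a saddle point of the network Lagrangian to a product of balls and then invokes the theory of decentralized Mirror Prox. We give a direct proof that needs neither a saddle point nor a minimax theorem. One substitution into the basic Extragradient inequality bounds all the residuals together, with constants $3/2$ and $12$ in place of $3$ and $17$. The original statement needs several corrections, and we show by examples that they cannot be omitted.

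**Keywords:** Decentralized optimization · Affine constraints · Extragradient method · Exact penalty

## 1 Introduction

In a power network, costs and operating limits are known to individual generators and consumers, whereas balance equations and line limits bind all of them at once. Decentralized methods solve the resulting problems through exchanges between neighbours. An operator who stops such a method after $N$ iterations needs to know how far the cost is from optimal and how badly the constraints are violated.

These applications are reviewed in [9]. For smooth convex problems with coupled and shared affine constraints, both questions are addressed by the main result of Yarmoshik et al. [13, Sect. 7]. The closest analyses are of two kinds: (i) those that pass through a decentralized saddle point problem, as [13] does by appealing to Rogozin et al. [11, Theorem 3.5]; (ii) those that absorb the network into a system of affine equalities and apply an accelerated method [12, 14]. Results of the second kind concern other algorithms and do not treat coupled inequalities. We know of no route to the result of [13] other than the first.

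We prove this result from two observations: 1) the averaged Extragradient iterate nearly minimizes the objective plus any fixed multiple of the residuals; 2) violating the constraints lowers the objective by at most one such multiple. Taking the first multiple twice as large as the second bounds all the residuals at once.

The ingredients are classical. The gap inequality for Extragradient [7] is due to Nemirovski [10], and we reproduce its proof in the arrangement of [3, Proposition 1]. Testing a gap inequality along the residual is a standard device; see [4] and [1, Theorem 3.60]. Zhang et al. [15] also analyse an extragradient method under affine constraints without tracking its multipliers. Deriving an exact penalty from a distance bound is Clarke's principle [2]. Our contribution is to show that these tools replace the whole saddle point localization in [11, 13]. The only result quoted without proof is Hoffman's lemma on linear inequalities [5]. Even that can be dropped if KKT multipliers are taken as given, as they are in [13].

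Once the algorithm and its step sizes are properly specified, the gap and function estimates of [13] hold with the constants given there. Its constraint estimates are false as printed, and we prove them in corrected form. Remarks 2 and 3 list the differences, and Section 8 justifies them.

## 2 Problem Statement

There are $l\ge2$ agents. Agent $k$ owns a vector $x^k\in\mathcal X^k$, a function $f^k$ and constraint data $A^k,b^k,C^k,d^k$. A vector $\tilde x\in\tilde{\mathcal X}$ and data $\tilde A,\tilde b,\tilde C,\tilde d$ are common to all agents. With $\mathbf x=(x^1,\dots,x^l)$ and $\mathcal X=\prod_k\mathcal X^k$, the problem is

$$
\begin{aligned}
\min_{\mathbf x\in\mathcal X,\ \tilde x\in\tilde{\mathcal X}}\quad & f(\mathbf x,\tilde x)=\sum_{k=1}^l f^k(x^k,\tilde x)\\
\text{s.t.}\quad & \sum_{k=1}^l(A^kx^k-b^k)=0,\qquad \sum_{k=1}^l(C^kx^k-d^k)\le0,\\
& \tilde A\tilde x-\tilde b=0,\qquad \tilde C\tilde x-\tilde d\le0 .
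\end{aligned}
\tag{1}
$$

It has $m$ coupled equalities, $h$ coupled inequalities, $\tilde m$ shared equalities and $\tilde h$ shared inequalities. We suppose that it is feasible and fix a solution $(\mathbf x_*,\tilde x_*)$ with value $f_*$. Uniqueness is not required.

To treat equalities and inequalities together, put

$$
B^k=\begin{pmatrix}A^k\\C^k\end{pmatrix},\quad
c^k=\begin{pmatrix}b^k\\d^k\end{pmatrix},\quad
\tilde B=\begin{pmatrix}\tilde A\\\tilde C\end{pmatrix},\quad
\tilde c=\begin{pmatrix}\tilde b\\\tilde d\end{pmatrix},
$$

and let $B=[B^1,\dots,B^l]$, $c=\sum_kc^k$.

## 3 Mathematical setting

**Assumption 1.** Each $f^k$ is convex and differentiable on $\mathcal X^k\times\tilde{\mathcal X}$, and its gradient is $L_k$-Lipschitz there.

**Assumption 2.** The sets $\mathcal X^k$ and $\tilde{\mathcal X}$ are boxes, that is, products of bounded closed intervals.

We use the following notation.

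- $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\sigma^+_{\min}$ is the least positive singular value.
- $\mathcal Y=\mathbb R^m\times\mathbb R^h_+$ and $\tilde{\mathcal Y}=\mathbb R^{\tilde m}\times\mathbb R^{\tilde h}_+$.
- $[a]_+$ is the projection of $a$ onto $\mathcal Y$, $\tilde{\mathcal Y}$ or $\tilde{\mathcal Y}^l$, according to context. It keeps the equality components and takes positive parts of the inequality components.

The constraints of (1) thus read $[B\mathbf x-c]_+=0$ and $[\tilde B\tilde x-\tilde c]_+=0$. For $y$ in the corresponding cone,

$$
\langle y,a\rangle\le\|y\|\,\|[a]_+\|,\quad\text{with equality if $y$ is a nonnegative multiple of }[a]_+ .
\tag{2}
$$

The network is described by a symmetric positive semidefinite $l\times l$ matrix $W$, such as the Laplacian of a connected graph. Its kernel is spanned by the all-ones vector $\mathbf 1$, and $W_{ij}=0$ for distinct non-adjacent nodes. Let $\lambda_{\max}$ and $\lambda^+_{\min}$ be its largest and least positive eigenvalues, and let $\chi=\lambda_{\max}/\lambda^+_{\min}$. We write $\mathbf W=W\otimes I$, with $I$ of whatever size is needed.

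Let $\mathbf a=(a^1,\dots,a^l)$ have mean $\bar a$, and put $\mathbf s=-\mathbf W^\dagger\mathbf a$, where $\dagger$ denotes the pseudoinverse. Since $WW^\dagger=I-\mathbf 1\mathbf 1^\top/l$,

$$
\mathbf a+\mathbf W\mathbf s=\mathbf 1\otimes\bar a,\qquad \|\mathbf s\|\le\|\mathbf a\|/\lambda^+_{\min}.
\tag{3}
$$

This is the computation behind the usual bound on consensus multipliers [8].

## 4 Distributed saddle point problem formulation

### 4.1 The network Lagrangian

Give each agent a copy $\tilde x^k$ of $\tilde x$, write $\tilde{\mathbf x}=(\tilde x^1,\dots,\tilde x^l)$, and set

$$
\Phi(\mathbf x,\tilde{\mathbf x})=\sum_kf^k(x^k,\tilde x^k),\qquad
\mathbf r(\mathbf x)=(B^kx^k-c^k)_{k=1}^l,\qquad
\tilde{\mathbf r}(\tilde{\mathbf x})=(\tilde B\tilde x^k-\tilde c)_{k=1}^l .
$$

The Lagrangian of [13] depends on $u=(\mathbf x,\tilde{\mathbf x},\mathbf z)$ and $v=(\mathbf y,\tilde{\mathbf y},\tilde{\mathbf z})$:

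$$
G_w(u,v)=\Phi(\mathbf x,\tilde{\mathbf x})
+\langle\mathbf y,\mathbf r(\mathbf x)+\mathbf W\mathbf z\rangle
+\langle\tilde{\mathbf y},\tilde{\mathbf r}(\tilde{\mathbf x})\rangle
+\langle\tilde{\mathbf z},\mathbf W\tilde{\mathbf x}\rangle .
\tag{4}
$$

Here $\mathbf x\in\mathcal X$, $\tilde{\mathbf x}\in\tilde{\mathcal X}^l$, $\mathbf y\in\mathcal Y^l$ and $\tilde{\mathbf y}\in\tilde{\mathcal Y}^l$, while $\mathbf z$ and $\tilde{\mathbf z}$ are unconstrained. We denote the domain of a block $t$ by $Q_t$ and the domain of $\zeta=(u,v)$ by $Q$. The function $G_w$ is convex in $u$ and affine in $v$. The expression $\mathbf r(\mathbf x)+\mathbf W\mathbf z$ is Khamisov's decentralized form of the coupled constraints; see [6] and [13, Sect. 4.2].

### 4.2 Comparison with [11], [13]

In [13] the problem $\min_u\max_vG_w$ is first replaced by one in which $\mathbf y,\tilde{\mathbf y},\mathbf z,\tilde{\mathbf z}$ range over balls (Lemmas 1 and 2 there). The reduction for $\mathbf z,\tilde{\mathbf z}$ comes from [11], where it is derived by repeated use of the Sion–Kakutani theorem. The rate is then taken from the Mirror Prox analysis of [11], and four constraint and consensus estimates are stated by analogy.

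We only evaluate (4) at explicitly chosen points. No equivalence between saddle point problems has to be proved, and the radii serve only as weights in a norm. Two applications of (3) take the place of the minimax arguments, and the four estimates become one.

## 5 Algorithm

Let $F=(\nabla_uG_w,-\nabla_vG_w)$. Its components at node $k$ are

$$
\begin{aligned}
F^k_x&=\nabla_{x}f^k(x^k,\tilde x^k)+B^{k\top}y^k, &
F^k_y&=-(B^kx^k-c^k)-(\mathbf W\mathbf z)^k,\\
F^k_{\tilde x}&=\nabla_{\tilde x}f^k(x^k,\tilde x^k)+\tilde B^\top\tilde y^k+(\mathbf W\tilde{\mathbf z})^k, &
F^k_{\tilde y}&=-(\tilde B\tilde x^k-\tilde c),\\
F^k_z&=(\mathbf W\mathbf y)^k, &
F^k_{\tilde z}&=-(\mathbf W\tilde{\mathbf x})^k .
\end{aligned}
$$

One exchange with the neighbours suffices to evaluate them.

> **Algorithm 1** (decentralized Extragradient [13]) with steps $\eta_t>0$.
>
> 1. Choose $\mathbf x_0\in\mathcal X$ and $\tilde{\mathbf x}_0\in\tilde{\mathcal X}^l$. Set the other blocks of $\zeta_0$ to zero.
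> 2. For $i=0,\dots,N-1$, compute for all six blocks $t$ first
> $$t_{i+1/2}=\operatorname{Proj}_{Q_t}\big(t_i-\eta_tF_t(\zeta_i)\big),$$
> and then
> $$t_{i+1}=\operatorname{Proj}_{Q_t}\big(t_i-\eta_tF_t(\zeta_{i+1/2})\big).$$
> 3. Return $\hat\zeta=(\hat u,\hat v)=\frac1N\sum_{i=0}^{N-1}\zeta_{i+1/2}$.

## 6 Smoothness and domain size analysis

We attach a radius $R_t>0$ to each block and use the norm $\|\zeta\|_R^2=\sum_t\|t\|^2/R_t^2$. Blocks absent from a particular problem are omitted. For the first two radii take any

$$
R_x\ge\|\mathbf x_0-\mathbf x_*\|,\qquad R_{\tilde x}\ge\|\tilde{\mathbf x}_0-\mathbf 1\otimes\tilde x_*\|,
$$

for instance the diameters of $\mathcal X$ and $\tilde{\mathcal X}^l$.

### 6.1 Choice of $R_y$, $R_{\tilde y}$

Let $g=\nabla_{\mathbf x}f(\mathbf x_*,\tilde x_*)$ and $\tilde g=\nabla_{\tilde x}f(\mathbf x_*,\tilde x_*)$. We need $\gamma,\tilde\gamma>0$ such that, for all $\mathbf x\in\mathcal X$ and $\tilde x\in\tilde{\mathcal X}$,

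$$
\langle g,\mathbf x-\mathbf x_*\rangle\ge-\gamma\|[B\mathbf x-c]_+\|,\qquad
\langle\tilde g,\tilde x-\tilde x_*\rangle\ge-\tilde\gamma\|[\tilde B\tilde x-\tilde c]_+\| .
\tag{5}
$$

Given such numbers, we set

$$
R_y=\sqrt l\,\gamma,\qquad R_{\tilde y}=\sqrt l\,\tilde\gamma .
\tag{6}
$$

Hoffman's lemma [5] concerns a solvable finite system of linear equations and inequalities. It says that the distance from any point to the solution set is at most a constant times the norm of the violation at that point, the constant depending only on the matrix of the system. Applied to $S=\{\mathbf x\in\mathcal X:[B\mathbf x-c]_+=0\}$, it gives $\sigma>0$ with

$$
\sigma\operatorname{dist}(\mathbf x,S)\le\|[B\mathbf x-c]_+\|\qquad\text{for all }\mathbf x\in\mathcal X .
$$

The point $\mathbf x_*$ minimizes $f(\cdot,\tilde x_*)$ on $S$, so $\langle g,\operatorname{Proj}_S\mathbf x-\mathbf x_*\rangle\ge0$. Therefore $\langle g,\mathbf x-\mathbf x_*\rangle\ge-\|g\|\operatorname{dist}(\mathbf x,S)$. The same argument applies to the shared constraints, with a constant $\tilde\sigma$. This proves the following.

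**Lemma 1.** *Inequalities (5) hold whenever $\gamma\ge\|g\|/\sigma$ and $\tilde\gamma\ge\|\tilde g\|/\tilde\sigma$.*

*Remark 1.* Any bounds on the norms of KKT multipliers also serve as $\gamma,\tilde\gamma$. A multiplier $y_*\in\mathcal Y$ satisfies $\langle g+B^\top y_*,\mathbf x-\mathbf x_*\rangle\ge0$ on $\mathcal X$ and $\langle y_*,B\mathbf x_*-c\rangle=0$. Hence $\langle g,\mathbf x-\mathbf x_*\rangle\ge-\langle y_*,B\mathbf x-c\rangle$, and (2) gives (5) for $\gamma\ge\|y_*\|$. The shared constraints are treated in the same way.

### 6.2 Choice of $R_z$, $R_{\tilde z}$

Put $a^k=\nabla_{\tilde x}f^k(x^k_*,\tilde x_*)$. Take positive numbers $M_y\ge\max_k\|B^kx_*^k-c^k\|$ and $M_{\tilde x}\ge\max_k\|a^k\|$, for instance bounds valid on the whole boxes, and set

$$
R_z=\frac{\sqrt{2l}\,M_y}{\lambda^+_{\min}},\qquad
R_{\tilde z}=\frac{\sqrt{2l}\,M_{\tilde x}}{\lambda^+_{\min}} .
\tag{7}
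$$

First apply (3) to $\mathbf r(\mathbf x_*)$. This gives $\mathbf z_*$ with $\|\mathbf z_*\|\le R_z$ and

$$
\mathbf r(\mathbf x_*)+\mathbf W\mathbf z_*=\mathbf 1\otimes(B\mathbf x_*-c)/l .
$$

At $u_*=(\mathbf x_*,\mathbf 1\otimes\tilde x_*,\mathbf z_*)$, the first two inner products in (4) are then nonpositive by (2) and feasibility. The third is zero.

Next apply (3) to $\mathbf a=(a^1,\dots,a^l)$. This gives $\mathbf a=\mathbf 1\otimes\tilde g/l-\mathbf W\mathbf s$ with $\|\mathbf s\|\le R_{\tilde z}$. By convexity,

$$
\begin{aligned}
\Phi(\mathbf x,\tilde{\mathbf x})-f_*
&\ge\langle g,\mathbf x-\mathbf x_*\rangle+\langle\mathbf a,\tilde{\mathbf x}-\mathbf 1\otimes\tilde x_*\rangle\\
&=\langle g,\mathbf x-\mathbf x_*\rangle+\frac1l\sum_k\langle\tilde g,\tilde x^k-\tilde x_*\rangle-\langle\mathbf s,\mathbf W\tilde{\mathbf x}\rangle .
\end{aligned}
$$

Estimate the first two terms by (5), using $\tilde\gamma\le R_{\tilde y}$, and the last by Cauchy–Schwarz. The two applications give the two parts of the next lemma.

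**Lemma 2.** *For all $(u,v)\in Q$:*

*(a) $G_w(u_*,v)\le f_*$;*

*(b) $\Phi(\mathbf x,\tilde{\mathbf x})-f_*\ge-\gamma\|[B\mathbf x-c]_+\|-R_{\tilde y}\|[\tilde{\mathbf r}(\tilde{\mathbf x})]_+\|-R_{\tilde z}\|\mathbf W\tilde{\mathbf x}\|$.*

### 6.3 Smoothness constants

Let $L_{xx}=\max_kL_k$ and $L_{xy}=\max\{\|B^1\|,\dots,\|B^l\|,\|\tilde B\|\}$. With $R_{x\tilde x}^2=R_x^2+R_{\tilde x}^2$ and $R_{y\tilde y}^2=R_y^2+R_{\tilde y}^2$, define

$$
L_\zeta=2\max\Big\{R_{x\tilde x}^2L_{xx},\ \
\sqrt2\,R_{x\tilde x}R_{y\tilde y}L_{xy}+2\sqrt l\,\chi\,\big(M_{\tilde x}R_{x\tilde x}+M_yR_{y\tilde y}\big)\Big\}.
\tag{8}
$$

We estimate $\langle F(\zeta)-F(\zeta'),q\rangle$ term by term, writing $p=\zeta-\zeta'$. The summands of $\Phi$ depend on disjoint variables, so $\nabla\Phi$ is $L_{xx}$-Lipschitz. It contributes at most $R^2_{x\tilde x}L_{xx}\|p\|_R\|q\|_R$. A bilinear term $\langle t,Ks\rangle$ of (4), joining blocks $s$ and $t$, contributes

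$$
\langle p_t,Kq_s\rangle-\langle q_t,Kp_s\rangle\le\|K\|R_sR_t\,\|p\|_R\|q\|_R
$$

by Cauchy–Schwarz. For the four bilinear terms, the coefficients $\|K\|R_sR_t$ add up to at most

$$
L_{xy}(R_xR_y+R_{\tilde x}R_{\tilde y})+\lambda_{\max}(R_{\tilde x}R_{\tilde z}+R_yR_z).
$$

By Cauchy–Schwarz and (7), this does not exceed the second entry of the maximum in (8). Adding the contributions, we obtain

**Lemma 3.** *For $\zeta,\zeta'\in Q$ and any $q$, we have $\langle F(\zeta)-F(\zeta'),q\rangle\le L_\zeta\|\zeta-\zeta'\|_R\|q\|_R$.*

## 7 Main result

The quality of the output is measured by the function residual $\Delta=\Phi(\hat{\mathbf x},\hat{\tilde{\mathbf x}})-f_*$ and by the weighted sum of the four constraint and consensus residuals,

$$
\rho=\gamma\|[B\hat{\mathbf x}-c]_+\|
+R_{\tilde y}\|[\tilde{\mathbf r}(\hat{\tilde{\mathbf x}})]_+\|
+R_{\tilde z}\|\mathbf W\hat{\tilde{\mathbf x}}\|
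+R_z\|\mathbf W\hat{\mathbf y}\| .
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, choose the radii as in Section 6, and run Algorithm 1 with $\eta_t=R_t^2/L_\zeta$. Then for every $N\ge1$ and every $\zeta=(u,v)\in Q$,*

$$
G_w(\hat u,v)-G_w(u,\hat v)\le\frac{L_\zeta}{2N}\|\zeta-\zeta_0\|_R^2,
\tag{9}
$$

$$
\Delta\le\frac{3L_\zeta}{2N},
\tag{10}
$$

$$
-\Delta\le\rho\le\frac{12L_\zeta}{N}.
\tag{11}
$$

*Estimates (9) and (10) remain true for arbitrary positive $\gamma,\tilde\gamma,M_{\tilde x}$.*

*Proof.* **The gap.** Suppose $p$ is obtained from $\zeta_i$ by a projected step of Algorithm 1 with direction $\varphi$. The defining inequality of a projection gives $\langle\varphi_t,p_t-t\rangle\le\eta_t^{-1}\langle t_i-p_t,p_t-t\rangle$ for $t\in Q_t$. Summing over the blocks, we get for all $\zeta\in Q$

$$
\langle\varphi,p-\zeta\rangle\le\tfrac{L_\zeta}2\big(\|\zeta_i-\zeta\|_R^2-\|p-\zeta\|_R^2-\|\zeta_i-p\|_R^2\big).
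$$

Put $w=\zeta_{i+1/2}$. This inequality for the two steps of an iteration, followed by Lemma 3, gives

$$
\begin{aligned}
\langle F(w),\zeta_{i+1}-\zeta\rangle&\le\tfrac{L_\zeta}2\big(\|\zeta_i-\zeta\|_R^2-\|\zeta_{i+1}-\zeta\|_R^2-\|\zeta_i-\zeta_{i+1}\|_R^2\big),\\
\langle F(\zeta_i),w-\zeta_{i+1}\rangle&\le\tfrac{L_\zeta}2\big(\|\zeta_i-\zeta_{i+1}\|_R^2-\|w-\zeta_{i+1}\|_R^2-\|\zeta_i-w\|_R^2\big),\\
\langle F(w)-F(\zeta_i),w-\zeta_{i+1}\rangle&\le\tfrac{L_\zeta}2\big(\|w-\zeta_{i+1}\|_R^2+\|\zeta_i-w\|_R^2\big).
\end{aligned}
$$

Add the three lines. Since $G_w$ is convex in $u$ and affine in $v$,

$$
G_w(u_{i+1/2},v)-G_w(u,v_{i+1/2})\le\langle F(w),w-\zeta\rangle
\le\tfrac{L_\zeta}2\big(\|\zeta_i-\zeta\|_R^2-\|\zeta_{i+1}-\zeta\|_R^2\big).
$$

Averaging over $i$ and applying Jensen's inequality proves (9).

**The residuals.** In (9) take

$$
u=(\mathbf x_*,\ \mathbf 1\otimes\tilde x_*,\ \mathbf z_*-\mathbf e),\qquad
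v=(\mathbf 1\otimes y,\ \tilde{\mathbf y},\ \tilde{\mathbf z}).
$$

Lemma 2(a) gives $G_w(u,\hat v)\le f_*-\langle\mathbf e,\mathbf W\hat{\mathbf y}\rangle$. As $\mathbf W(\mathbf 1\otimes y)=0$, the left side of (9) is at least

$$
\Delta+\langle y,B\hat{\mathbf x}-c\rangle
+\langle\tilde{\mathbf y},\tilde{\mathbf r}(\hat{\tilde{\mathbf x}})\rangle
+\langle\tilde{\mathbf z},\mathbf W\hat{\tilde{\mathbf x}}\rangle
+\langle\mathbf e,\mathbf W\hat{\mathbf y}\rangle .
$$

Fix $\tau\ge0$. Point $y,\tilde{\mathbf y},\tilde{\mathbf z},\mathbf e$ along the four residual vectors in $\rho$, with lengths $\tau\gamma,\tau R_{\tilde y},\tau R_{\tilde z},\tau R_z$, taking zero where a residual vanishes. Then $(u,v)\in Q$, and by (2) the last display equals $\Delta+\tau\rho$.

In $\|\zeta-\zeta_0\|_R^2$, the three blocks of $u$ contribute at most $1$, $1$ and $(1+\tau)^2$. Each block of $v$ contributes at most $\tau^2$. Thus

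$$
\Delta+\tau\rho\le\frac{L_\zeta}{2N}\big(2+(1+\tau)^2+3\tau^2\big).
\tag{12}
$$

For $\tau=0$ this is (10). So far only the positivity of $\gamma,\tilde\gamma,M_{\tilde x}$ has been used.

Finally, Lemma 2(b) gives $\Delta+\rho\ge0$. With $\tau=2$ in (12), we conclude that $\rho\le\Delta+2\rho\le23L_\zeta/(2N)$. This proves (11). ∎

Write $A\mathbf x-b$ and $C\mathbf x-d$ for the two parts of $B\mathbf x-c$. Likewise, write $\tilde{\mathbf A}\tilde{\mathbf x}-\tilde{\mathbf b}$ and $\tilde{\mathbf C}\tilde{\mathbf x}-\tilde{\mathbf d}$ for the two parts of $\tilde{\mathbf r}(\tilde{\mathbf x})$. Keeping one term of $\rho$ at a time, we obtain the four estimates in the form used in [13]:

$$
\begin{aligned}
\|A\hat{\mathbf x}-b\|+\|\max\{C\hat{\mathbf x}-d,0\}\|&\le\frac{12\sqrt2L_\zeta}{N}\cdot\frac1\gamma,\\
\|\tilde{\mathbf A}\hat{\tilde{\mathbf x}}-\tilde{\mathbf b}\|+\|\max\{\tilde{\mathbf C}\hat{\tilde{\mathbf x}}-\tilde{\mathbf d},0\}\|&\le\frac{12\sqrt2L_\zeta}{N}\cdot\frac1{\sqrt l\,\tilde\gamma},\\
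\|\mathbf W\hat{\mathbf y}\|&\le\frac{12\sqrt2L_\zeta}{2N}\cdot\frac{\lambda^+_{\min}}{\sqrt l\,M_y},\\
\|\mathbf W\hat{\tilde{\mathbf x}}\|&\le\frac{12\sqrt2L_\zeta}{2N}\cdot\frac{\lambda^+_{\min}}{\sqrt l\,M_{\tilde x}} .
\end{aligned}
\tag{13}
$$

*Remark 2 (the algorithm and $L_\zeta$ in [13]).* The listing in [13] omits the term $\tilde B^\top\tilde y^k$ of $\nabla_{\tilde x^k}G_w$. Without it the shared constraints would not affect the primal iterates.

The listing also has a single unspecified step size, while the estimates are stated in the norm $\|\cdot\|_R$. The steps $R_t^2/L_\zeta$ are those of Extragradient in that norm. Every radius may be increased, so Theorem 1 also covers a common step: make the six radii equal.

Formula (8) is the constant $L_\zeta$ of [13], whose remaining entry vanishes because $L_{yy}=0$. The aggregated quantities in it are left undefined there. We read them as in [11, Lemma 3.4], which gives $M_{\mathbf x\tilde{\mathbf x}}=\sqrt l\,M_{\tilde x}$ and $M_{\mathbf y\tilde{\mathbf y}}=\sqrt l\,M_y$.

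*Remark 3 (the estimates in [13]).* Inequality (9) is the gap estimate of [13], and (10) halves its function estimate. Besides having $12$ for $17$, the bounds (13) differ from the printed ones in three ways.

1. The printed bounds have no positive parts. They fail for any inequality that is strict on the whole box.
2. In place of the last factors in (13), the printed bounds have $\min_k\sigma^+_{\min}(B^k)$, $\sigma^+_{\min}(\tilde B)$, $\lambda^+_{\min}$ and $\lambda^+_{\min}$. These right-hand sides follow from (13) once the constants are chosen so that $\gamma\min_k\sigma^+_{\min}(B^k)$, $\sqrt l\,\tilde\gamma\,\sigma^+_{\min}(\tilde B)$, $\sqrt l\,M_y$ and $\sqrt l\,M_{\tilde x}$ are at least $1$. Without a normalization the printed statement is false.
3. In [13], $\gamma=\max\|\nabla_{\mathbf x}f\|/\sigma^+_{\min}(B)$ and the analogous $\tilde\gamma$ are claimed to bound the multipliers. Whenever they do, Remark 1 shows that Theorem 1 applies with these values. In general they do not, and Lemma 1 supplies valid ones. Also, the inequality defining $M_{\tilde x}$ in [13] implies our condition on it, but the closed form offered there drops $\nabla_{\tilde x}f^k$. We follow the definition.

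## 8 Test problems

This section is not used in the proof. It shows that the corrections above are needed and that (11) is sharp up to an absolute constant. On a fixed network, let $x^k=(p^k,q^k)\in[0,1]\times[-1,1]$ and consider

$$
\min\ \frac\varepsilon2\sum_k\big((p^k)^2+(q^k-2)^2\big)
\quad\text{s.t.}\quad\sum_k(p^k+\delta q^k-b^k)=0,
\tag{14}
$$

where $\varepsilon>0$ and $0\le\delta\le1$. The formulas of [13] give $\gamma=\varepsilon\sqrt{10/(1+\delta^2)}$, $R_z=\Theta(1)$ and $L_\zeta=\Theta(\varepsilon)$, uniformly in $\delta$.

Take $b^k=0$, $\delta>0$ and $x_0^k=(0,1)$. The solution is $\mathbf x_*=0$, with multiplier $2\varepsilon/\delta$. All nodes have the same iterates, so $\mathbf z$ stays zero. At $x^k=(0,1)$ we have $F_x^k=(y^k,\delta y^k-\varepsilon)$, and the projection returns $(0,1)$ as long as $0\le\delta y^k\le\varepsilon$. Meanwhile $y^k_{i+1/2}=y^k_{i+1}=(i+1)\eta_y\delta$. Hence

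$$
|A\hat{\mathbf x}-b|=l\delta\qquad\text{for }1\le N\le1+\frac{\varepsilon}{\eta_y\delta^2}.
\tag{15}
$$

**Normalization.** For $\delta=1$ and $N=1$ the residual equals $l$, whatever the steps are. The printed bound is $O(\varepsilon)$, so it fails for small $\varepsilon$.

**The value of $\gamma$.** Take $\eta_y=l\gamma^2/L_\zeta$ and the largest $N$ allowed in (15). Then

$$
\gamma\,|A\hat{\mathbf x}-b|\ge\frac{\varepsilon}{\gamma\delta}\cdot\frac{L_\zeta}N .
$$

With the $\gamma$ of [13], the first factor on the right is unbounded as $\delta\to0$, so no absolute constant makes (11) true. With the valid choice $\gamma=2\varepsilon/\delta$, it equals $1/2$. The upper bound in (11) is therefore attained within a factor of $24$ on every network.

**Step sizes.** Take $l=2$ with the graph Laplacian, $\delta=0$, $b^1=-b^2=1$ and $\mathbf x_0=0$. Keep the radii of [13], and suppose that all blocks use one step $\eta$. For $N=1$ we get $\|\mathbf W\hat{\mathbf y}\|=2\sqrt2\,\eta$, so the consensus estimate forces $\eta=O(\varepsilon)$.

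Each $q^k$ moves by at most $3\eta\varepsilon$ per iteration, and $f_*=\varepsilon$. For every fixed $N$ it follows that $\liminf_{\varepsilon\to0}\Delta/\varepsilon\ge3$. For large $N$ this contradicts $\Delta\le3L_\zeta/N=O(\varepsilon/N)$. With these radii, the steps must depend on the block.

**The value of $M_{\tilde x}$.** In any problem with a scalar shared variable $\tilde x\in[-1,1]$, add $T\tilde x$ to $f^1$ and subtract it from $f^2$. None of the closed-form constants of [13] changes. For fixed $N$ all iterates are bounded independently of $T$, so for large $T$ every step is clipped to $\tilde x^1=-1$ and $\tilde x^2=1$. Thus $\|\mathbf W\hat{\tilde{\mathbf x}}\|$ admits no $O(1/N)$ bound in terms of those constants, and $M_{\tilde x}$ must account for the individual gradients.
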